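# A Short Proof of the Sure Screening Property of the Mean Variance Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the mean variance screening procedure of Cui, Li, and Zhong (2015) for ultrahigh dimensional discriminant analysis. We give a short proof of its sure screening theorem in which the only probabilistic tools are Hoeffding's inequality and the union bound. The proof writes the between-class variance as a difference of two least squares minima, so that no class proportion is ever inverted. It also strengthens the theorem. For a random sample of size $n$ with $o(n^{1-2\tau})$ classes, where $0\le\tau<1/2$, and for large $n$, all $p$ indices are estimated to within $cn^{-\tau}$ except with probability at most $p\exp(-c^2n^{1-2\tau}/16)$. The classes need not be balanced. Sure screening follows when every active predictor has index at least $2cn^{-\tau}$.

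KEY WORDS: Analysis of variance; Hoeffding's inequality; Ranking consistency; Sure screening property.

## 1. INTRODUCTION

When predictors far outnumber observations, it is common to begin by ranking them one at a time. Fan and Lv (2008) formulated the basic requirement on such a step, the sure screening property: with probability tending to one, no active predictor is discarded. Zhu et al. (2011) and Li, Zhong, and Zhu (2012) obtained model-free procedures, and Mai and Zou (2013) treated binary classification through the Kolmogorov distance. Cui, Li, and Zhong (2015), hereafter CLZ, introduced the mean variance (MV) index and proved sure screening with a diverging number of classes and no moment conditions.

The proof in CLZ splits the estimation error into three terms. These are controlled by five tail bounds, which draw on Hoeffding's inequality, Bernstein's inequality, and empirical process theory. Each conditional distribution function is estimated separately, so the argument divides by the sample class proportions. It needs balanced classes to keep those proportions from being too small, and it loses the number of classes as a factor in the exponent. The same loss appears in the fused MV filter of Yan and Tang (2016). Sang and Dang (2023) retain the balance condition in their analysis of Gini distance correlation screening.

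The closest result we know that avoids this loss is due to Zhang et al. (2019). They obtained a bounded-difference tail bound, free of the number of classes, for an unbiased estimator of the Gini distance covariance with a fixed bounded kernel and at least three observations per class. It does not directly cover the MV statistic, which is biased and integrates against a measure estimated from the same sample.

In this article, we prove the theorem of CLZ in two steps. First, at each threshold $x$, the integrand of the MV index is a function of a two-row contingency table, and this function is 2-Lipschitz in total variation. Second, the empirical table is close to the true one at each of the $n$ observed thresholds, by a union bound over sets of cells. The argument uses no variance-sensitive or martingale inequality, no supremum over $x$, no bias calculation, and no separate treatment of small classes.

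The ingredients have precedents. The function of the table is half the Gini gain of classification trees, whose least squares interpretation is classical (Breiman et al. 1984). Concentration and stability bounds for the Gini criterion appear in De Rosa (2016), Bressan, Damay, and Sozio (2022), and Pham et al. (2026), and our Proposition 2.1 is a statement of the same kind. Comparing two minima through a uniform bound on their objectives is standard in learning theory (Devroye, Györfi, and Lugosi 1996). The union bound over sets of cells is the usual route to the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner 1996, Proposition A.6.6). Our contribution is to combine these ideas into a proof for the MV index, and none of the cited results is assumed.

Section 2 states the results, Section 3 gives two extensions, and Section 4 concludes. The Appendix contains all proofs, including that of Hoeffding's inequality.

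## 2. A NEW ANALYSIS OF THE SCREENING PROCEDURE

### 2.1 The Index as a Function of Contingency Tables

Consider a real random variable $X$ and a label $Y\in\mathcal Y=\{y_1,\dots,y_R\}$ with $p_r=\mathbb P(Y=y_r)>0$. Write $F(x)=\mathbb P(X\le x)$ and $F_r(x)=\mathbb P(X\le x\mid Y=y_r)$. Given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, let $\hat p_r$, $\hat F$, and $\hat F_r$ be the empirical versions of these quantities. The index of CLZ and its estimator are

$$
\begin{aligned}
\mathrm{MV}(X|Y)&=\int\sum_{r=1}^R p_r[F_r(x)-F(x)]^2\,dF(x),\\
\widehat{\mathrm{MV}}(X|Y)&=\frac1n\sum_{j=1}^n\sum_{r=1}^R\hat p_r[\hat F_r(X_j)-\hat F(X_j)]^2 .
\end{aligned}\tag{2.1}
$$

A class absent from the sample contributes zero to the estimator. We do not need $X$ to be continuous.

Let $\mathcal S=\{0,1\}\times\mathcal Y$, a table with $2R$ cells. For a distribution $Q$ of a pair $(U,V)$ on $\mathcal S$, define the between-class variance

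$$
\Psi(Q)=\mathrm{var}_Q\{E_Q(U\mid V)\}\in[0,1].
$$

Let $Q_x$ be the distribution of $(I\{X\le x\},Y)$, and let $\hat Q_x$ be the empirical distribution of $(I\{X_i\le x\},Y_i)$, $1\le i\le n$. Under $Q_x$, the variable $E(U\mid V)$ equals $F_r(x)$ with probability $p_r$ and has mean $F(x)$. The same holds under $\hat Q_x$ with the empirical versions. Hence (2.1) reads

$$
\mathrm{MV}(X|Y)=E\,\Psi(Q_X),\qquad
\widehat{\mathrm{MV}}(X|Y)=\frac1n\sum_{j=1}^n\Psi(\hat Q_{X_j}).\tag{2.2}
$$

The following proposition is the only property of $\Psi$ that the main theorem needs, apart from boundedness.

**Proposition 2.1.** Let $Q$ and $Q'$ be distributions on $\mathcal S$. If $Q'(A)-Q(A)\le\delta$ for every $A\subseteq\mathcal S$, then $|\Psi(Q')-\Psi(Q)|\le2\delta$.

The constant does not depend on the number or sizes of the classes, and a class may be empty under either distribution.

### 2.2 Sure Independence Screening Using MV(X|Y)

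Now let $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ be a vector of predictors, let $Y$ have $R_n$ classes, and suppose that we observe $n$ independent copies of $(\mathbf x,Y)$. Their distribution and the dimension $p$ may vary with $n$. Let $\mathcal D$ index the active predictors, those on which the conditional distribution of $Y$ given $\mathbf x$ depends. Write $s_n=|\mathcal D|$ and $\mathcal I=\{1,\dots,p\}\setminus\mathcal D$.

Put $\omega_k=\mathrm{MV}(X_k|Y)$ and $\hat\omega_k=\widehat{\mathrm{MV}}(X_k|Y)$. For fixed $c>0$ and $0\le\tau<1/2$, the procedure of CLZ selects

$$
\hat{\mathcal D}=\{k:\hat\omega_k\ge cn^{-\tau}\}.
$$

We consider the following conditions.

- **(C1)** $R_n=O(n^\kappa)$ for some $0\le\kappa<1-2\tau$, and $c_1/R_n\le p_r\le c_2/R_n$ for all $r$ and some constants $c_1,c_2>0$.
- **(C1′)** $R_n=o(n^{1-2\tau})$.
- **(C2)** $\min_{k\in\mathcal D}\omega_k\ge2cn^{-\tau}$.

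Conditions (C1) and (C2) are the hypotheses of Theorem 2.1 of CLZ. Condition (C1′) follows from (C1) and places no restriction on the class probabilities.

**Theorem 2.1 (Sure Screening Property).** Let $b=c^2/16$. Under Condition (C1′), for all sufficiently large $n$,

$$
\mathbb P\Big(\max_{1\le k\le p}|\hat\omega_k-\omega_k|>cn^{-\tau}\Big)\le p\exp\{-bn^{1-2\tau}\}.\tag{2.3}
$$

If Condition (C2) also holds, then for the same $n$,

$$
\mathbb P(\mathcal D\subseteq\hat{\mathcal D})\ge1-s_n\exp\{-bn^{1-2\tau}\}.\tag{2.4}
$$

How large $n$ must be depends only on $c$, $\tau$, and the sequence $R_n$.

The theorem of CLZ asserts (2.3) under (C1), and (2.4) under (C1) and (C2), with $\exp\{-bn^{1-2\tau}\}$ replaced by

$$
O\big(\exp\{-bn^{1-(2\tau+\kappa)}+(1+\kappa)\log n\}\big)
$$

for some $b>0$ depending on $c$, $c_1$, and $c_2$. Since $\kappa\ge0$, Theorem 2.1 implies both assertions over their full range, with $b=c^2/16$. It also enlarges the admissible dimension from $\log p=O(n^\alpha)$ with $\alpha<1-2\tau-\kappa$ to $\log p=o(n^{1-2\tau})$.

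*Remark.* CLZ also allow $c_1$ to decay polynomially, at the price of a slower rate. Under (C1′) there is no such price, because $c_1$ does not enter (2.3).

The same argument gives ranking consistency under the separation condition of CLZ.

- **(C3)** $\liminf_{n\to\infty}\{\min_{k\in\mathcal D}\omega_k-\max_{k\in\mathcal I}\omega_k\}\ge c_3$ for some constant $c_3>0$.

**Theorem 2.2 (Ranking Consistency Property).** If $R_n=o(n)$, $\log p=o(n)$, and Condition (C3) holds, then

$$
\liminf_{n\to\infty}\Big\{\min_{k\in\mathcal D}\hat\omega_k-\max_{k\in\mathcal I}\hat\omega_k\Big\}>0\quad\text{a.s.}
$$

This contains Theorem 2.2 of CLZ, which assumes balanced classes, $R_n\log n=o(n)$, and $R_n\log p=o(n)$.

## 3. SOME EXTENSIONS

### 3.1 Arbitrarily Many Classes

An active predictor can be lost only if its index is underestimated. This one-sided event can be controlled without restricting $R_n$.

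**Proposition 3.1.** Under Condition (C2) alone, (2.4) holds for all $n$ beyond a threshold depending only on $c$ and $\tau$.

This says nothing about the retention of inactive predictors, and the two-sided bound (2.3) does need some restriction on $R_n$. Indeed, suppose $X$ is continuous and independent of $Y$, and $Y$ is uniform on $n^3$ classes. With probability tending to one, all sample labels are distinct. In that case $\widehat{\mathrm{MV}}(X|Y)=n^{-1}\sum_{j=1}^n(j/n)(1-j/n)\to1/6$, although $\mathrm{MV}(X|Y)=0$.

### 3.2 Categorical Predictors

For a real response and categorical predictors, as in genome-wide association studies, CLZ screen with $\omega_k=\mathrm{MV}(Y|X_k)$. Our proofs treat one pair of variables at a time. Theorems 2.1 and 2.2 therefore hold for this index under the same conditions, with $R_n$ the largest number of categories of any predictor. In particular, rare genotypes require no additional assumption.

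## 4. DISCUSSION

The conditional distribution function of a rare class cannot be estimated well, but the MV index gives that class little weight. The least squares form of $\Psi$ uses this fact automatically, and so removes the need to analyze the classes separately. The number of classes then enters only through the count $4^{R_n}$ of sets of cells. Condition (C1′) makes this count negligible against $\exp\{bn^{1-2\tau}\}$. We do not claim that (C1′) is necessary or that the constant $b$ is optimal.

## APPENDIX

*Proof of Proposition 2.1.* A mean minimizes expected squared error, and so does a conditional mean. The law of total variance therefore gives

$$
\Psi(Q)=\min_{a\in[0,1]}E_Q(U-a)^2-\min_{g:\mathcal Y\to[0,1]}E_Q\{U-g(V)\}^2.\tag{A.1}
$$

Let $A$ be the set of cells to which $Q'$ gives more mass than $Q$. For any $h:\mathcal S\to[0,1]$,

$$
E_{Q'}h-E_Qh\le Q'(A)-Q(A)\le\delta .
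$$

Applying this also to $1-h$ gives $|E_{Q'}h-E_Qh|\le\delta$. Every squared error in (A.1) takes values in $[0,1]$, so each of the two minima moves by at most $\delta$ when $Q$ is replaced by $Q'$. □

**Lemma A.1 (Hoeffding 1963).** Let $W_1,\dots,W_m$ be independent with values in $[0,1]$, where $m\le n$. For $t>0$,

$$
\mathbb P\Big\{\sum_{i=1}^m(W_i-EW_i)>nt\Big\}\le e^{-2nt^2}.
$$

*Proof.* We recall the standard argument. The function $\phi_i(\lambda)=\log Ee^{\lambda(W_i-EW_i)}$ satisfies $\phi_i(0)=\phi_i'(0)=0$. Its second derivative is the variance of an exponentially tilted law on $[0,1]$, hence at most $1/4$. Thus $\phi_i(\lambda)\le\lambda^2/8$. For $\lambda>0$, Markov's inequality bounds the probability by $\exp(-\lambda nt+n\lambda^2/8)$. Take $\lambda=4t$. □

**Lemma A.2.** In the setting of Section 2.1, write $\omega=\mathrm{MV}(X|Y)$ and $\hat\omega=\widehat{\mathrm{MV}}(X|Y)$. For all $n$, $R$, and $t>0$,

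$$
\mathbb P\{|\hat\omega-\omega|>3t+2/n\}\le(n4^R+2)e^{-2nt^2}.
$$

*Proof.* Fix $j\le n$ and $A\subseteq\mathcal S$, and condition on $X_j=x$. Then

$$
n\{\hat Q_x(A)-Q_x(A)\}=\sum_{i=1}^n\Big[I\{(I\{X_i\le x\},Y_i)\in A\}-Q_x(A)\Big].
$$

The term $i=j$ is at most 1, and the other terms are independent centered indicators. By Lemma A.1,

$$
\hat Q_{X_j}(A)-Q_{X_j}(A)\le t+1/n\tag{A.2}
$$

fails with probability at most $e^{-2nt^2}$. Next, the variables $\Psi(Q_{X_j})$ are independent, lie in $[0,1]$, and have mean $\omega$. By Lemma A.1, applied to them and to $1-\Psi(Q_{X_j})$,

$$
\Big|\frac1n\sum_{j=1}^n\Psi(Q_{X_j})-\omega\Big|\le t\tag{A.3}
$$

fails with probability at most $2e^{-2nt^2}$.

There are $n4^R$ pairs $(j,A)$. So outside an event of probability at most $(n4^R+2)e^{-2nt^2}$, both (A.3) and all instances of (A.2) hold. In that case, (2.2) and Proposition 2.1 give

$$
|\hat\omega-\omega|\le\frac1n\sum_{j=1}^n\big|\Psi(\hat Q_{X_j})-\Psi(Q_{X_j})\big|+t\le2(t+1/n)+t.\qquad\square
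$$

*Proof of Theorem 2.1.* Take $t=cn^{-\tau}/4$, so that $nt^2=bn^{1-2\tau}$. By (C1′) and $\tau<1/2$, for all large $n$ we have $2/n\le t$ and $n4^{R_n}+2\le e^{nt^2}$. Lemma A.2 then gives, for every $k$,

$$
\mathbb P\{|\hat\omega_k-\omega_k|>cn^{-\tau}\}\le\exp\{-bn^{1-2\tau}\}.
$$

Summing over $k\le p$ proves (2.3). Under (C2), an index $k\in\mathcal D$ can be missing from $\hat{\mathcal D}$ only if $\omega_k-\hat\omega_k>cn^{-\tau}$. Summing over $k\in\mathcal D$ proves (2.4). □

This completes the proof of the main theorem. The remaining arguments concern the supplementary results.

*Proof of Theorem 2.2.* Take $t=c_3/12$. Since $R_n+\log p=o(n)$, the series $\sum_np(n4^{R_n}+2)e^{-2nt^2}$ converges. By Lemma A.2 and the Borel–Cantelli lemma, $\limsup_n\max_k|\hat\omega_k-\omega_k|\le c_3/4$ almost surely. By (C3), the limit inferior in the theorem is then at least $c_3/2$. □

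*Proof of Proposition 3.1.* Use the notation of Lemma A.2, and set $h_x(u,y_r)=\{u-F_r(x)\}^2\in[0,1]$. In (A.1), the choice $g(y_r)=F_r(x)$ is optimal for $Q_x$ and admissible for $\hat Q_x$. The first minimum equals $F(x)\{1-F(x)\}$ for $Q_x$ and $\hat F(x)\{1-\hat F(x)\}$ for $\hat Q_x$. Since $u(1-u)$ is 1-Lipschitz on $[0,1]$,

$$
\Psi(Q_x)-\Psi(\hat Q_x)\le|\hat F(x)-F(x)|+\big(E_{\hat Q_x}h_x-E_{Q_x}h_x\big).
$$

The proof of (A.2) works with the indicator of $A$ replaced by any $[0,1]$-valued function on $\mathcal S$ that is fixed once $X_j$ is given. For each $j$, apply it to the three functions $u$, $1-u$, and $h_{X_j}$. Together with the lower half of (A.3), this yields

$$
\mathbb P\{\omega-\hat\omega>3t+2/n\}\le(3n+1)e^{-2nt^2}.
$$

Take $t=cn^{-\tau}/4$. For $n$ beyond a threshold depending only on $c$ and $\tau$, we have $2/n\le t$ and $3n+1\le e^{nt^2}$. Summing over $k\in\mathcal D$, as in the proof of Theorem 2.1, gives (2.4). □
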